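\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\parskip\medskipamount
\newtheorem{theorem}{Theorem}
\newtheorem*{thmAK}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\Leb{\mathrm{Leb}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{\bf A critical load for the integral representation\\ of Skorokhod reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the half-line, Skorokhod reflection is the maximal solution of its integral representation. We study how far this extends to the whole line, for atomless arrival and service measures with asymptotic rates $\rho\in(0,1)$ and $1$. The reflection is, for all such measures, maximal among the solutions that are $o(|t|)$ along some sequence $t\to-\infty$ if and only if $\rho>1/4$. The best linear growth constant jumps at this load from $0$ to at least $1/4$, and it equals $2\rho(1-\rho)/(1+\rho)$ for $\rho\ge1/2$. For $\rho<1/4$, counterexamples exist for almost every path of an on--off source with unbounded off periods served at unit rate.
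\end{abstract}

\section{Introduction}

Skorokhod's reflection map \cite{SK} keeps a path nonnegative by adding to it the least possible nondecreasing function. In queueing theory it gives the content of a buffer in terms of the amount $A(s,t]$ of fluid that arrives in $(s,t]$ and the amount $C(s,t]$ that can be served. With $X=A-C$, the content of a stable buffer that has been running forever is, as in Loynes \cite{LO},
\begin{equation}\label{Qstar}
Q^*(t):=\sup_{s\le t}X(s,t],\quad t\in\R .
\end{equation}
If $A$ and $C$ have no atoms then $Q^*$ satisfies
\begin{equation}\label{ir}
Q(t)=\int_{-\infty}^t\1(Q(s)>C(s,t])\,dA(s),\quad t\in\R .
\end{equation}
This representation comes from \cite{KZD} for a constant service rate and from \cite{KL} in general. A version for two-sided reflection is in \cite{BFK}.

Konstantopoulos asked to what extent \eqref{ir} determines the reflection. Anantharam and Konstantopoulos \cite{AK} gave the answer for a buffer that starts empty at a finite time: the reflection is the largest solution. On the whole line, a condition at $-\infty$ has to replace the empty start. For the Skorokhod problem itself the right condition is elementary. At load $\rho$ and unit service rate, every reflected path other than $Q^*$ grows like $(1-\rho)|t|$ in the remote past, so slower growth along a single sequence of times identifies $Q^*$. We know of no earlier work on the corresponding threshold for \eqref{ir}.

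We show that this threshold is strictly less than $1-\rho$ at every load, and that it vanishes exactly when $\rho\le1/4$. Thus it is in light traffic that the integral equation says least about reflection. Section \ref{theprob} states the results, and Section \ref{auxsec} contains some comparison lemmas. Sections \ref{highsec} and \ref{lowsec} treat the loads $\rho>1/4$ and $\rho\le1/4$, respectively.

\section{The problem}\label{theprob}

An {\em input of load} $\rho\in(0,1)$ is a pair $A,C$ of locally finite atomless Borel measures on $\R$ such that
\begin{equation}\label{rates}
A(t,0]/|t|\to\rho,\qquad C(t,0]/|t|\to1,\qquad\text{as }t\to-\infty .
\end{equation}
Up to the unit of time, this covers almost every path of a jointly stationary and ergodic atomless pair with intensities $0<a<c$. We write $A(t),C(t),X(t)$ for the distribution functions that vanish at $0$. A {\em solution} is a Borel function $Q:\R\to[0,\infty)$ satisfying \eqref{ir} for every $t$. For $-\infty\le r<\infty$ put
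\[
\Theta_r(Q)(t):=A\{s\in(r,t]:~Q(s)>C(s,t]\},\quad t\ge r .
\]
We shall use the following result, which is \cite[Theorem 1]{AK}.

\begin{thmAK}
For finite $r$, the function $t\mapsto\sup_{r\le s\le t}X(s,t]$ solves $Q=\Theta_r(Q)$ on $[r,\infty)$ and dominates every other solution of this equation.
\end{thmAK}

Since $X(t)\to+\infty$ as $t\to-\infty$, the zeros of $Q^*$ are unbounded below. At a zero $r$ we have $Q^*(s)\le C(s,r]$ for all $s\le r$, so Theorem A shows that $Q^*$ is a solution.

Call a solution {\em excessive} if $Q(t)>Q^*(t)$ for some $t$. A solution that is positive on a left half-line is excessive. The obvious example is $b+X(t)$, stopped at its first zero, for which $Q(t)/|t|\to1-\rho$. Define
\[
\theta(\rho):=\inf\ \liminf_{t\to-\infty}\frac{Q(t)}{|t|},
\]
the infimum being over all inputs of load $\rho$ and all their excessive solutions. This is the largest constant for which $\liminf_{t\to-\infty} Q(t)/|t|<\theta(\rho)$ always implies $Q\le Q^*$.

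\begin{theorem}\label{mainthm}
\begin{itemize}
\item[(i)] If $0<\rho\le1/4$ then $\theta(\rho)=0$.
\item[(ii)] If $1/4<\rho<1/2$ then
\[
\frac14<\frac{2\rho}{1+4\rho}\le\theta(\rho)\le\frac{1-\rho}{2-\rho}.
\]
\item[(iii)] If $1/2\le\rho<1$ then
\[
\theta(\rho)=\frac{2\rho(1-\rho)}{1+\rho},
\]
and the infimum is attained with $A=\rho\,\Leb$ and $C=\Leb$.
\end{itemize}
\end{theorem}

Here $\Leb$ is Lebesgue measure. We have not found the exact value of $\theta$ in case (ii). In case (i) much more is true.

\begin{definition}[Quiet times]
A time $r$ is {\em $\ell$-quiet} if
\[
A(u,r]\le\tfrac14(r-\ell-u)^+\quad\text{for all }u\le r .
\]
We say that $A$ {\em has lulls} if, for every $\ell>0$, the set of $\ell$-quiet times is unbounded below.
\end{definition}

\begin{theorem}\label{slowthm}
Consider an input of load $\rho\in(0,1)$.
\begin{itemize}
\item[(i)] Every excessive solution tends to $\infty$ as $t\to-\infty$.
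\item[(ii)] Suppose that $C=\Leb$, that $A$ has lulls, and that either $\rho<1/4$ or $A\le\frac14\Leb$. Let $\phi$ be any function tending to $\infty$ as $t\to-\infty$. Then there is an excessive solution with $Q(r_n)\le\phi(r_n)$ for some sequence $r_n\to-\infty$.
\end{itemize}
\end{theorem}

By (i), Theorem A extends to the solutions that are bounded along a sequence $t\to-\infty$; these include almost all paths of a finite stationary solution. By (ii), boundedness cannot be relaxed to any rate of growth. Here are two inputs to which (ii) applies.

First, let $\rho\le1/4$ and let $A$ be $\rho\,\Leb$ with the intervals $[-2^k-k,-2^k]$, $k\ge1$, removed. The time $-2^k$ is $k$-quiet. So Theorem \ref{mainthm}(i) follows from Theorem \ref{slowthm}(ii) with $\phi(t)=\sqrt{|t|}$. In this example $Q^*\equiv0$.

Second, let $A$ be a stationary on--off source of mean rate $\rho<1/4$. That is, fluid arrives at a fixed rate during on periods only, and the on and off lengths form two independent i.i.d.\ sequences with finite means. Suppose that the off lengths are unbounded. At the start $\sigma$ of an off period,
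\[
W:=\sup_{u\le\sigma}\{A(u,\sigma]-(\sigma-u)/4\}
\]
is finite and independent of the length $L$ of that period. The event $L\ge4W+\ell$ has positive probability, and on it $\sigma+L$ is $\ell$-quiet. By ergodicity, $A$ almost surely has lulls. Theorem \ref{mainthm} applies to almost every path when $1/4<\rho<1$, so the transition at $1/4$ occurs within this standard model.

\section{Auxiliary results}\label{auxsec}

With a function $Q$ we associate
\[
F(t):=Q(t)+C(t),\qquad D(t):=A(t)-Q(t),
\]
and we write $D(t,t']$ for $D(t')-D(t)$. Equation \eqref{ir} says that $Q(t)=A(S_t)$, where $S_t:=\{s\le t:F(s)>C(t)\}$. In other words, fluid arriving at time $s$ stays until $C$ reaches $F(s)$. In a general solution $F$ need not be monotone, so that later fluid may overtake earlier fluid.

For $t<t'$ we have $S_{t'}\subset S_t\cup(t,t']$, and the difference of these sets contains every $s$ with $C(t)<F(s)<C(t')$. Hence every solution satisfies
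\begin{equation}\label{dep}
A(t,t']+Q(t)-Q(t')\ge A\{s:~C(t)<F(s)<C(t')\}\ge0 .
\end{equation}
After a finite time $r$, a solution satisfies
\begin{equation}\label{forced}
Q=g+\Theta_r(Q),
\end{equation}
with $g(t)=A\{s\le r:F(s)>C(t)\}\le Q(r)$. We shall consider \eqref{forced} for other finite Borel functions $g\ge0$ as well. A nonnegative Borel function is a {\em subsolution} if it satisfies \eqref{forced} with $\le$, and a {\em supersolution} if it does so with $\ge$.

\begin{lemma}\label{comp}
On any interval with left endpoint $r$, equation \eqref{forced} has a solution. A supersolution $\bar Q$ that is locally bounded away from zero dominates every subsolution $Q$. In particular, the solution is unique if $\inf g>0$.
\end{lemma}
\proof
The iterates of $Q\mapsto g+\Theta_r(Q)$, started from $0$, increase and are bounded by $g(t)+A(r,t]$. Their limit solves \eqref{forced} by monotone convergence, since the inequality defining $\Theta_r$ is strict.

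Let $\bar Q\ge\epsilon>0$ on $[r,T]$. Suppose that $Q\le\bar Q$ on $[r,u]$, as is true for $u=r$, and let $t\in(u,T]$ satisfy $C(u,t]<\epsilon$. All of $(u,t]$ is counted in $\Theta_r(\bar Q)(t)$. So $\Theta_r(Q)(t)\le\Theta_r(\bar Q)(t)$ and $Q(t)\le\bar Q(t)$. Finitely many such steps cover $[r,T]$.
\qed

\begin{lemma}\label{empty}
Let $Q$ be a solution and put $H(r):=\sup_{s\le r}F(s)$. If
\[
b_n:=Q(r_n)+H(r_n)-A(r_n)\to-\infty
\]
for some sequence $r_n\to-\infty$, then $Q\le Q^*$.
\end{lemma}
\proof
Write $r=r_n$ and, for $t\ge r$, let
\[
\bar Q(t):=b_n+X(t)=Q(r)+A(r,t]+H(r)-C(t).
\]
Then $\bar Q(r)\ge Q(r)\ge0$. For large $n$ this function has a first zero $z_n\ge r$, and $z_n\to-\infty$. The condition $\bar Q(s)>C(s,t]$ is equivalent to $A(s,t]<\bar Q(t)$. So, on $[r,z_n)$,
\[
\Theta_r(\bar Q)(t)=\min\{A(r,t],\bar Q(t)\},\qquad g(t)\le Q(r)\1(C(t)<H(r)).
\]
Thus $\bar Q$ is a supersolution there, and $Q\le\bar Q$. By \eqref{dep}, $Q$ has no upward jumps, so $Q(z_n)=0$. Therefore $Q=\Theta_{z_n}(Q)$ on $[z_n,\infty)$, where Theorem A gives $Q\le Q^*$.
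\qed

\begin{lemma}\label{apriori}
For each $\epsilon>0$ there is a $K$, depending only on $\epsilon$ and the input, such that if $M>0$ and $Q\le M+\Theta_r(Q)$ on a finite interval $[r,0]$, then
\[
Q(t)\le\frac{M}{1-\rho}+\epsilon(M+|t|)+K,\quad r\le t\le0 .
\]
\end{lemma}
\proof
Let $\delta>0$ be so small that $\kappa:=(\rho+2\delta)/(1-\delta)\in(0,1)$. By \eqref{rates}, $|A(t)-\rho C(t)|\le\delta^2|C(t)|+K_0$ for some $K_0$ and all $t\le0$. Put
\[
\bar Q(t):=\frac{M+2K_0}{1-\kappa}+\delta|C(t)| .
\]
If $s\le t\le0$ and $\bar Q(s)>C(s,t]$, then $C(s,t]<\bar Q(t)/(1-\delta)$. Consequently $|C(s)|\le\bar Q(t)/(\delta(1-\delta))$ and
\[
A(s,t]\le\rho C(s,t]+2\delta^2|C(s)|+2K_0\le\kappa\bar Q(t)+2K_0 .
\]
It follows that $M+\Theta_r(\bar Q)\le\bar Q$, so $Q\le\bar Q$. Take $\delta$ small enough.
\qed

\begin{proof}[Proof of Theorem \ref{slowthm}(i)]
Suppose that $Q(r_n)\le M$ with $r_n\to-\infty$. Then $Q\le M+\Theta_{r_n}(Q)$ on $[r_n,0]$ for all large $n$, and Lemma \ref{apriori} gives $Q(t)=o(|t|)$. Hence $H(r)=r+o(|r|)$ and $Q(r)+H(r)-A(r)=(1-\rho)r+o(|r|)$. By Lemma \ref{empty}, $Q$ is not excessive.
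\end{proof}

\section{Proof of Theorem \ref{mainthm}}\label{highsec}

Only parts (ii) and (iii) concern us here. Let $\Lambda_r$ denote $\Theta_r$ for the input $A=\rho\,\Leb$, $C=\Leb$, that is,
\[
\Lambda_r(q)(t)=\rho\,\Leb\{s\in(r,t]:~f(s)>t\},\qquad f(s):=s+q(s),
\]
and let $\Lambda:=\Lambda_{-\infty}$. We first construct solutions for this input. They give the upper bounds, and one of them is also used for the lower bound.

Consider the tent map $\psi(y):=|1-y|/\rho$. An {\em orbit} is a sequence $(y_n,n\in\mathbb Z)$ in $[0,1/(1-\rho)]$ with $y_{n+1}=\psi(y_n)$. Given an orbit, let $J_n=[\alpha_n,\beta_n]$ be the interval with
\[
\text{midpoint }\ -\frac{1+\rho}{2(1-\rho)}\,\rho^n
\qquad\text{and length }\ d_n:=(1-\rho)\rho^ny_n .
\]
These intervals are in increasing order, because
\[
\alpha_{n+1}-\beta_n=\tfrac12\rho^n\big[1+\rho-(1-\rho)(y_n+|1-y_n|)\big]\ge0 .
\]
The {\em staircase} of the orbit is the right-continuous function $q$ that equals $\rho^n$ on $[\beta_{n-1},\alpha_n)$, falls linearly from $\rho^n$ to $\rho^{n+1}$ across $J_n$, and vanishes on $[0,\infty)$. If $d_n=0$, the fall is a jump.

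\begin{lemma}\label{stair}
Every staircase satisfies $q=\Lambda(q)$, and
\begin{equation}\label{ratio}
\frac{q(\beta_n)}{|\beta_n|}\le\frac{2\rho(1-\rho)}{1+\rho-(1-\rho)^2y_n}.
\end{equation}
\end{lemma}
\proof
The average of $\alpha_n+\rho^n$ and $\beta_n+\rho^{n+1}$ is the midpoint of $J_{n+1}$. The second number minus the first is $e_n:=d_n-(1-\rho)\rho^n$, and $|e_n|=d_{n+1}$. So these two numbers are the endpoints of $J_{n+1}$.

We compute the image of Lebesgue measure on $(-\infty,0)$ under $f$. The interval $J_n$ contributes mass $d_n$, spread uniformly over $J_{n+1}$ (a point mass if $d_{n+1}=0$). The step $[\beta_{n-1},\alpha_n)$ is translated to an interval running from an endpoint of $J_n$ to an endpoint of $J_{n+1}$. The translated steps cover the gaps between the $J$'s once. They miss the interior of $J_{n+1}$ if $e_n\ge0$, and cover it twice if $e_n<0$.

The image is therefore Lebesgue measure on $(-\infty,0)$ plus, for each $n$, a mass $d_n-e_n=(1-\rho)\rho^n$ spread uniformly over $J_{n+1}$. This additional measure is $-dq/\rho$. For $t<0$ we obtain
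\[
\Lambda(q)(t)=\rho\big(\Leb\{s<0:f(s)>t\}-|t|\big)=q(t).
\]
For $t\ge0$ both sides vanish. Finally, \eqref{ratio} is the inequality $q(\beta_n)\le\rho^{n+1}$.
\qed

\begin{lemma}\label{orbit}
There is an orbit with $\liminf_{n\to-\infty}y_n=(1-2\rho)^+/(1-\rho)$. If $\rho\ge1/2$, it can be chosen with $y_0=0$.
\end{lemma}
\proof
Let $\rho<1/2$. The maps $y\mapsto1\pm\rho y$ are right inverses of $\psi$ and preserve $[0,1/(1-\rho)]$. Put $y_n=1/(1-\rho)$ for $n\ge0$, and go backwards using ever longer runs of plus signs separated by single minus signs. The lower limit is $1-\rho/(1-\rho)$.

Let $\rho\ge1/2$. Now $\psi$ maps $[0,1/\rho]\subset[0,1/(1-\rho)]$ into itself, and we use the usual stretching argument for tent maps. Choose $N$ with $\rho^{-N}\ge4$, and $\delta\in(0,1)$ such that the iterate $\psi^N$ is affine on $[0,\delta]$. For $0<\epsilon\le\delta$, the interval $\psi^N[0,\epsilon]$ has length at least $4\epsilon$. Its successive images are stretched by the factor $1/\rho$ until one of them contains $1$, and the next one then contains $[0,2\epsilon]$. Repeating this, we find that some image of $[0,\epsilon]$ contains $[0,\delta]$. Thus every point of $[0,\delta]$ has preimages, under positive iterates of $\psi$, arbitrarily close to $0$. Start from $y_0=0$ and choose such preimages successively.
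\qed

Staircases are positive on $(-\infty,0)$, hence excessive. Lemmas \ref{stair} and \ref{orbit} therefore give the upper bounds in (ii) and (iii), with $A=\rho\,\Leb$ and $C=\Leb$. We turn to the lower bounds.

\begin{definition}[Barriers]
A {\em barrier of length} $T$ is a positive nonincreasing function $V$ on $[0,T)$ with $V(T-)=0$ and
\[
V(t)\ge\rho(1-t)^++\Lambda_0(V)(t),\quad 0\le t<T .
\]
\end{definition}

\begin{lemma}\label{barrier}
There is a barrier of length $\frac{1+\rho}{2(1-\rho)}$ if $\rho\ge\frac12$, and one of length $\frac12+2\rho$ if $\frac14<\rho<\frac12$.
\end{lemma}
\proof
Let $T$ be the stated length. For $\rho\ge1/2$, take a staircase with $y_0=0$. It is at least $1$ on $(-\infty,-T)$. So this half-line contributes at least $\rho(1-t)^+$ to $\Lambda(q)(t-T)$, and $V(t):=q(t-T)$ is a barrier.

For $1/4<\rho<1/2$, take $V(t):=\min\{\rho,(T-t)/2\}$. Then
\[
\rho(1-t)^++\Lambda_0(V)(t)\le\rho(1-t)^++\rho\min\{t,\rho,T-t\}\le\rho .
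\]
It remains to bound the middle expression by $(T-t)/2$. For $t\le\frac12+\rho$ we have $\rho(1-t)+\rho^2\le(T-t)/2$. For $t\ge1$ we have $\rho(T-t)\le(T-t)/2$. On $[\frac12+\rho,1]$ the inequality $\rho(1-t)+\rho(T-t)\le(T-t)/2$ is affine and holds at both endpoints.
\qed

Now fix any input of load $\rho$ and any solution $Q$. We first observe that
\begin{equation}\label{linear}
\limsup_{t\to-\infty}Q(t)/|t|\le1 .
\end{equation}
Indeed, suppose that $Q(t_n)\ge(1+3\delta)|t_n|$ with $\delta>0$ and $t_n\to-\infty$. By \eqref{dep}, $F(s)\ge F(t_n)-A(s,t_n]-C(s,t_n]>0$ for $s\in[(1+\delta)t_n,t_n]$ and large $n$. Then $Q(0)\ge A((1+\delta)t_n,t_n]\to\infty$, which is impossible.

We use fluid limits, as in the stability theory of queueing networks (see, e.g., \cite{DAI}). Given $R_n\to\infty$, let $Q_n(t):=Q(R_nt)/R_n$, and define $A_n,C_n,F_n$ similarly. Then $A_n(t)\to\rho t$ and $C_n(t)\to t$, locally uniformly in $t\le0$, and $A_n-Q_n$ is nondecreasing. By \eqref{linear} and Helly's theorem, a subsequence of $Q_n$ converges at every $t<0$ to a function $q$ with $0\le q(t)\le|t|$. We call $q$ a {\em fluid limit} and again write $f(t)=t+q(t)$.

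To take limits in integrals, note that $A_n$ is, on $(-\infty,0]$, the image of $\rho\,\Leb$ under $\sigma_n(s):=\inf\{u:A_n(u)\ge\rho s\}$. We have $\sigma_n(s)\to s$. By the monotonicity of $A_n-Q_n$, we also have $F_n(\sigma_n(s))\to f(s)$ at the continuity points of $q$, that is, off a countable set. After this substitution, Fatou's lemma applied to \eqref{ir} and \eqref{dep} gives, for $t<t'<0$,
\begin{align}
q(t)&\ge\Lambda(q)(t),\label{fat1}\\
q(t')-q(t)&\le\rho(t'-t)-\rho\,\Leb\{s<0:~t<f(s)<t'\}.\label{fat2}
\end{align}

\begin{lemma}\label{mono}
Every fluid limit is nonincreasing.
\end{lemma}
\proof
Suppose that $K\ge0$ and that $q(t')-q(t)\le K(t'-t)$ for all $t<t'<0$. By \eqref{fat2}, this holds for $K=\rho$. Fix $t<t'<0$ and let $\tau:=\sup\{s:f(s)\le t\}$. The set is nonempty by \eqref{fat1}, and $\tau\le t$. If $0<s-\tau<(t'-t)/(1+K)$, then
\[
t<f(s)\le t+(1+K)(s-\tau)<t' .
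\]
So, by \eqref{fat2}, we may replace $K$ by $\rho-\rho/(1+K)\le\rho K$. Iteration drives $K$ to $0$.
\qed

The number $1/4$ enters in the next lemma. It does so through the same quadratic as in the classical oscillation criterion for $x_{n+1}-x_n+\rho x_{n-1}=0$; see \cite{EZ}.

\begin{lemma}\label{quarter}
If $\rho>1/4$ then the inequality \eqref{linear} is strict.
\end{lemma}
\proof
Otherwise there is a fluid limit with $q(-1)=1$. By Lemma \ref{mono}, $q\ge1$ on $(-\infty,-1]$. For $-1<t<0$, the interval $(t-1,-1]$ therefore contributes $\rho|t|$ to $\Lambda(q)(t)$. Hence
\[
v:=\liminf_{t\uparrow0}q(t)/|t|\in[\rho,1].
\]
Let $0<u<v$. For $t$ close to $0$, every $s\in(t/(1-u),t]$ satisfies $s>-1$ and $f(s)\ge(1-u)s>t$. Adding the contribution of these $s$ in \eqref{fat1}, we get
\[
v\ge\rho+\frac{\rho u}{1-u}=\frac{\rho}{1-u}.
\]
Letting $u\uparrow v$ gives $\rho\le v(1-v)\le1/4$, a contradiction.
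\qed

\begin{proposition}\label{lower}
If $\rho>1/4$ and there is a barrier $V$ of length $T$, then $\theta(\rho)\ge\rho/T$.
\end{proposition}
\proof
Let $Q$ be a solution with $y:=\liminf_{t\to-\infty}Q(t)/|t|<\rho/T$, and take a fluid limit with $q(-1)=y$. By Lemma \ref{quarter} there is a $\kappa>0$ such that
\begin{equation}\label{tight}
F(s)\le\kappa s\quad\text{for all sufficiently negative }s.
\end{equation}
For fixed $t<0$ and large $n$, the sets $\{s\le t:F_n(s)>C_n(t)\}$ thus lie in a fixed bounded interval. The reverse Fatou lemma gives $q(t)\le\rho\,\Leb\{s\le t:f(s)\ge t\}$. Only countably many level sets of $f$ have positive measure. Together with \eqref{fat1}, this shows that $\tilde q:=\Lambda(q)$ equals $q$ off a countable set. Hence, on $[-1,0)$,
\[
\tilde q=g+\Lambda_{-1}(\tilde q),\qquad g(t):=\rho\,\Leb(E_t),\quad E_t:=\{s\le-1:f(s)>t\}.
\]
If $E_t$ is nonempty, its infimum $e$ is finite by \eqref{tight}. Since $q$ is nonincreasing, $E_{-1}$ contains $(e-t-1,e)$ as well as $E_t$. As $g(-1)\le y$, we obtain
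\[
g(t)\le(y-\rho(t+1))^+ .
\]
Choose $x$ with $y/\rho<x<1/T$ and put $u:=xT-1<0$. By the last display, $xV((t+1)/x)$ is a supersolution on $[-1,u)$. It dominates $\tilde q$ by Lemma \ref{comp}, and so $q(u)=0$ by Lemma \ref{mono}.

Moreover, $f\le u$ on $(-\infty,u]$. For if $f(s)>u$, then $f>u$ on an interval to the left of $s$, contrary to $\Lambda(q)(u)=0$. We deduce that
\[
\limsup_n H(R_nu)/R_n\le u .
\]
If not, there are $\epsilon>0$ and, along a subsequence, $s_n\le u$ with $F_n(s_n)\ge u+\epsilon$. By \eqref{tight} we may assume that $s_n\to s>-\infty$. For $s'<s$, \eqref{dep} gives $\limsup F_n(s_n)\le f(s')+2(s-s')\le u+2(s-s')$, a contradiction when $s'$ is close to $s$.

With $r_n:=R_nu$ we now have
\[
Q(r_n)+H(r_n)-A(r_n)\le R_n\big((1-\rho)u+o(1)\big)\to-\infty ,
\]
and Lemma \ref{empty} gives $Q\le Q^*$.
\qed

Proposition \ref{lower} and Lemma \ref{barrier} give the lower bounds in (ii) and (iii). This completes the proof of these two parts.

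\section{Proof of Theorem \ref{slowthm}(ii)}\label{lowsec}

Assume the hypotheses of Theorem \ref{slowthm}(ii), so that $F(t)=t+Q(t)$. The solution is built backwards in time, in stages. In each stage, a large amount of old fluid departs according to a schedule of our choice. Its departures control $F$, and we use them to assign prescribed departure times to a much smaller amount of new fluid. Everything else then drains away, and the new fluid becomes the old fluid of the next stage.

Since $C=\Leb$, a solution of \eqref{forced} satisfies
\begin{equation}\label{Dform}
D(t,t']=g(t)-g(t')+A\{u>r:~t<F(u)\le t'\},\quad r\le t<t' .
\end{equation}
For $M>0$ and a finite $r'$, let $P=P_M$ be the solution of $P=M+\Theta_{r'}(P)$ on $[r',\infty)$, with associated functions $F_P,D_P$. This is the affine link delay model of traffic theory. The next lemma is a form of its known first-in-first-out property \cite{FR}; see also \cite{CM}.

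\begin{lemma}\label{fifo}
$D_P$ is $1$-Lipschitz. If $A\le\frac14\Leb$, it is $\frac14$-Lipschitz.
\end{lemma}
\proof
Let $\gamma$ be $1$ or $\frac14$, respectively. Suppose that $D_P$ is $\gamma$-Lipschitz on $[r',T]$, which is trivial for $T=r'$. For $r'\le u<u'\le T$,
\[
F_P(u')-F_P(u)\ge(1-\gamma)(u'-u)+A(u,u']\ge A(u,u']/\gamma .
\]
If $t<t'\le T+M$, the set $\{u>r':t<F_P(u)\le t'\}$ lies in $(r',T]$. By the display, its $A$-measure is at most $\gamma(t'-t)$. So, by \eqref{Dform}, $D_P$ is $\gamma$-Lipschitz on $[r',T+M]$.
\qed

\begin{lemma}\label{steer}
Fix $h\in\R$. For every sufficiently negative $s$ there is an $M>0$ with the following property. For each $r'\le-s^2$ there is a positive, nonincreasing, right-continuous function $G\le M$ on $[r',s]$ such that the solution of $Q=G+\Theta_{r'}(Q)$ satisfies:
\begin{itemize}
\item[(a)] $F(s)=h$;
\item[(b)] $D(u,s]\le(s-u)/4$ for $r'\le u\le s$;
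\item[(c)] $N(t):=A\{u\in(r',s]:F(u)>t\}$ is $1$-Lipschitz on $[s,\frac34s)$;
\item[(d)] $G(s)\ge|s|/2$.
\end{itemize}
\end{lemma}
\proof
Suppose first that $A\le\frac14\Leb$. Comparison with a constant gives $x\le P_x\le\frac43x$. By Lemma \ref{fifo} and \eqref{Dform}, $\Theta_{r'}(P_x+\delta)\le\Theta_{r'}(P_x)+\delta/4$ for $\delta>0$. So $P_x\le P_{x+3\delta/4}\le P_x+\delta$, and $P_x(s)$ is continuous in $x$. Put $M:=h-s$ and choose $x\in[\frac34M,M]$ with $P_x(s)=M$. Then $G\equiv x$ satisfies (a) and (d), while (b) and (c) follow from Lemma \ref{fifo}.

Suppose now that $\rho<1/4$. Put
\[
R:=|s|,\qquad\epsilon:=(\tfrac14-\rho)/20,\qquad M:=(1-\rho)(1+\epsilon)R,\qquad P:=P_M .
\]
All estimates below are for large $R$ and are uniform in $r'\le-R^2$. If $M'=M+o(R)$, then
\begin{equation}\label{plateau}
P_{M'}=(1+\epsilon)R+o(R)\quad\text{uniformly on }[-4R,0].
\end{equation}
The upper bound follows from Lemma \ref{apriori}. For the lower bound, suppose that $P_{M'}\ge xR-o(R)$ on $[-KR,0]$ for each fixed $K$, as is true for $x=0$. By the equation and \eqref{rates}, the same holds with $x$ replaced by $(1-\rho)(1+\epsilon)+\rho x$. The iterates of this map tend to $1+\epsilon$, which proves \eqref{plateau}. Lemma \ref{apriori} also gives
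\begin{equation}\label{far}
P(u)\le(1+\epsilon)R+\epsilon|u|,\quad r'\le u\le s .
\end{equation}
In particular, $F_P(u)<-2R$ for $u\le-4R$.

The continuous function $Z(t):=t/4-D_P(t)$ equals $(\frac14-\rho)t+(1+\epsilon)R+o(R)$ on $[-4R,0]$. Let $p$ be the first time in $[s,\infty)$ at which it reaches $\max_{[-2R,s]}Z$. Then $\lambda:=p-s=o(R)$ and
\begin{equation}\label{record}
D_P(u,p]\le(p-u)/4,\quad-2R\le u\le p .
\end{equation}
We take
\[
G(t):=M-\lambda\1(t\ge\tau_1)-\mu\1(t\ge\tau_2),\qquad\tau_1:=-\tfrac52R,\quad\tau_2:=-\tfrac54R .
\]
The first jump will move \eqref{record} from $p$ to $s$. The second will arrange (a).

Let $\tilde Q$ be the solution for $\mu=0$, with associated functions $\tilde F,\tilde D$. It lies between $P_{M-\lambda}$ and $P$, so it obeys the estimates \eqref{plateau} and \eqref{far}. Before $\tau_1$ we have $\tilde Q=P$. On $[\tau_1,\tau_1+R]$ both functions exceed $R$, so in neither system has any fluid that arrived after $\tau_1$ departed. Hence $\tilde Q=P-\lambda$ on that interval. For $-\frac54R\le t<t'\le-\frac34R$, the sets
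\[
\{u:t<\tilde F(u)\le t'\}\quad\text{and}\quad\{u:t+\lambda<F_P(u)\le t'+\lambda\}
\]
lie in $[\tau_1,\tau_1+R]$, by \eqref{plateau} and \eqref{far}. So they coincide, and
\begin{equation}\label{shift}
\tilde D(t,t']=D_P(t+\lambda,t'+\lambda].
\end{equation}

Now put $\mu:=\tilde F(s)-h=\epsilon R+o(R)$. Then $G(s)=(1-\rho-\rho\epsilon)R+o(R)$, which gives (d) and $Q\ge R/2$. As before, $Q=\tilde Q$ on $[r',\tau_2)$ and $Q=\tilde Q-\mu$ on $[\tau_2,s]$. This proves (a). On $[\tau_2,s]$ we have $F\ge-\frac34R$. Thus $0\le N(t)-N(t')\le\tilde D(t,t']$ for $s\le t<t'<\frac34s$, and (c) follows from \eqref{shift} and Lemma \ref{fifo}.

For $u\ge\tau_2$, property (b) follows from \eqref{shift} and \eqref{record}. For $u<\tau_2$ we have $|u|\le5(s-u)$ and $A(u,s]\le\rho(s-u)+\epsilon|u|$. Using \eqref{far} and $Q(s)=R+h$, we get
\[
D(u,s]=A(u,s]+Q(u)-Q(s)\le\rho(s-u)+4\epsilon|u|\le(s-u)/4 .
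\]
\qed

\begin{definition}[States]
A {\em state of mass} $m>0$ is a pair $(r,g)$, where $r<0$ is $4m$-quiet and $g$ is a nonincreasing right-continuous function that equals $m$ on $(-\infty,r]$ and vanishes on a right half-line.
\end{definition}

\begin{proposition}\label{step}
For every state $(r,g)$ there are a state $(r',g')$ with $r'<r-1$, $g'(r')\le\phi(r')$ and $g'(r)=0$, and a positive solution of $Q=g'+\Theta_{r'}(Q)$ on $[r',r]$, such that
\begin{equation}\label{handover}
A\{u\in(r',r]:~F(u)>t\}=g(t),\quad t\ge r .
\end{equation}
\end{proposition}
\proof
Let $m$ be the mass of $(r,g)$, and let $h>r$ be the first zero of $g$. Choose $\ell$ with $h-\frac34\ell\le r-4m$. For very negative $s$, let $w$ be the first time with $A(s,w]=m$. By \eqref{rates}, $w-s=o(|s|)$. Fix an $\ell$-quiet time $s$ so negative that Lemma \ref{steer} applies and
\begin{equation}\label{room}
w<\min\{\tfrac34s,\ r-4m\},\qquad(h-r)+(w-s)+m<|s|/2 .
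\end{equation}
With $M$ from that lemma, choose a $4M$-quiet time $r'\le-s^2$ such that $r'<r-1$ and $\phi(r')\ge M$. This is possible because $M$ does not depend on $r'$. We define $Q$ and $g'$ on three consecutive intervals.

On $[r',s]$ take $Q$ and $g':=G$ from Lemma \ref{steer}. For $r'<u\le s-\ell$, quietness gives $s-u\ge\ell+4A(u,s]$. By (a) and (b),
\begin{align*}
F(u)&=h-(s-u)-A(u,s]+D(u,s]\\
&\le h-\tfrac34(s-u)-A(u,s]\le r-4m-4A(u,s].
\end{align*}
Since $A(s-\ell,s]=0$, it follows that
\begin{equation}\label{bulk}
N(t)\le\tfrac14(r-4m-t)^+\quad\text{for all }t.
\end{equation}

On $[s,w)$ define $Q(u):=F(u)-u$, where
\[
F(u):=\inf\{t:~g(t)\le A(s,u]\}.
\]
This agrees with (a) at $u=s$. We have $F(u)>t$ if and only if $A(s,u]<g(t)$. So $F$ is nonincreasing and right-continuous on $[s,w)$, takes values in $(r,h]$, and satisfies
\begin{equation}\label{written}
A\{u\in(s,w):~F(u)>t\}=g(t)\quad\text{for all }t.
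\end{equation}
The equation $Q=g'+\Theta_{r'}(Q)$ holds on $[s,w)$ if we set
\[
g'(t):=F(t)-(t+N(t))-A(s,t] .
\]
This function equals $G(s)$ at $s$. It is nonincreasing and right-continuous, by (c). It decreases by at most $(h-r)+(w-s)+m$, so it stays positive, by (d) and \eqref{room}. Put $g':=0$ on $[w,\infty)$ and $g':=G(r')$ before $r'$. Then $(r',g')$ is a state of mass at most $M\le\phi(r')$.

On $[w,r]$ the required equation reads $Q=m+N+\Theta_w(Q)$, and we let $Q$ be its solution. On $[w,r-4m]$ we compare it with
\[
\bar Q(t):=\tfrac34(r-t)-A(t,r].
\]
Since $r$ is $4m$-quiet, $A(u,r]\le(r-u)/4$ for all $u\le r$. Hence $\bar Q\ge2m$ on this interval, and
\[
u+\bar Q(u)=r-\tfrac14(r-u)-A(u,r]\le r-2A(u,r].
\]
Therefore $\Theta_w(\bar Q)(t)\le\frac12(r-t)-A(t,r]$. By \eqref{bulk}, $m+N(t)\le\frac14(r-t)$ on the same interval. Adding these bounds shows that $\bar Q$ is a supersolution. So $Q\le\bar Q$, and $F\le r$ on $[w,r-4m]$.

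Finally, $A(r-4m,r]=0$, and $N(t)=0$ for $t\ge r$. So only the interval $(s,w)$ contributes to the left-hand side of \eqref{handover}, which reduces to \eqref{written}.
\qed

We can now finish the proof. Start from a $4$-quiet time $r_0<0$ and $g_0(t):=\1(t<r_0+1)$. Repeated use of Proposition \ref{step} gives states $(r_n,g_n)$ with $r_n\to-\infty$, and a positive function $Q$ on each $[r_{n+1},r_n]$. By \eqref{handover}, the pieces agree at the endpoints, where
\[
Q(r_n)=g_n(r_n)\le\phi(r_n),\quad n\ge1 .
\]
On $[r_0,\infty)$ let $Q$ be any solution of $Q=g_0+\Theta_{r_0}(Q)$. For $t\ge r_n$, \eqref{handover} gives
\[
A\{u\le r_n:~F(u)>t\}=\sum_{k\ge n}g_k(t)=g_n(t),
\]
because $g_k$ vanishes on $[r_{k-1},\infty)$ for $k\ge1$. Hence $Q$ satisfies \eqref{ir} on all of $\R$. It is positive on $(-\infty,r_0]$, and so it is excessive. This proves Theorem \ref{slowthm}(ii), and with it Theorem \ref{mainthm}(i).
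\qed

\end{document}
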